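# How Far Back Must Attention Look? A Sharp Threshold for Distribution Collapse in Generative Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-attention layer that samples from its own attention map generates a context-conditioned Markov chain. Ildiz et al. (2024) showed that its output can collapse onto a few tokens, which obstructs learning from a single trajectory. We determine when this can be avoided under a relative positional bias. For every nonincreasing bias, the answer depends only on the *mean attention distance* $D(n)$ at context length $n$.

If $\liminf D(n)/\log n=0$, every layer collapses and no estimator attains a polynomial rate. Otherwise, an explicit open set of layers keeps all tokens at nearly equal frequencies forever, with high probability. For these layers, maximum likelihood on one trajectory attains the rate $O(\log n/n)$ known for IID prompts. Among power laws, the threshold is inverse-square decay. Under ALiBi with slope $1/h$, the best layers stay diverse for $e^{\Theta(h)}$ tokens.

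## 1 Introduction

Ildiz et al. (2024) identify the text generated by a weight-tied attention layer with a *context-conditioned Markov chain* (CCMC). From $n$ IID prompts they learn the layer with squared error $O(\log n/n)$ (their Corollary 4.3). Along a single trajectory, they show that all tokens recur (Lemma 5.2), but that a weak token's frequency can vanish (Lemma 5.3). They leave single-trajectory learnability open, and they treat positional encodings only for prompts of fixed length.

Many language models discount distant tokens through a positional bias. Such a bias changes how long a rare token stays available for copying, so it should affect both collapse and learning.

> **Q:** For which positional biases can *some* attention layer avoid distribution collapse, and be learned from one trajectory as fast as from IID prompts?

We answer this for all nonincreasing biases. Below, $\log\kappa$ bounds the range of the content scores and $L$ is the prompt length.

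- **Short attention forces collapse (Sec 3).** In expectation, all but the first $Le^{4\kappa D(n)}$ of $n$ tokens are identical, however the scores are computed.
- **Logarithmic attention suffices (Sec 4).** If $D(n)\ge c\log n$, one layer keeps the whole vocabulary in use.
- **Limits of single-trajectory learning (Sec 5).** A trajectory is worth at most about $D(n)^2e^{2(\kappa-1)D(n)}$ samples. For the layers of Section 4, it is worth order $n$.
- **A sharp threshold (Sec 6).** Avoiding collapse and learning at a polynomial rate are each possible exactly when $\liminf D(n)/\log n>0$.

## 2 Setup: Self-Attention with a Positional Bias

**Notation.** Let $[n]=\{1,\dots,n\}$. Logarithms are natural. The vocabulary is $[K]$ with $K\ge2$.

A *layer* is a base transition matrix $P$ with entries $\pi_{ij}>0$, where $\pi_{ij}$ is the probability of moving from $i$ to $j$. Its *contrast* is $\kappa(P)=\max_{i,j,k}\pi_{ij}/\pi_{ik}$. We parametrize it by
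$$\Theta_{ij}=\log\pi_{ij}-\frac1K\sum_k\log\pi_{ik}.$$
For orthonormal embeddings, $\Theta$ is an isometric copy of the identifiable part of the attention weights.

A *profile* is a nonincreasing function $w:\{1,2,\dots\}\to[0,\infty)$ with $w(1)>0$. Set
$$Z(n)=\sum_{d\le n}w(d),\qquad D(n)=\frac1{Z(n)}\sum_{d\le n}d\,w(d).$$
The mean attention distance $D(n)$ is nondecreasing and at least $1$.

When generating $x_{t+1}$, we add the bias $\log w(t+1-s)$ to the score of position $s$. Under the weight-tying assumption of Ildiz et al. (their Assumption 2.3), this gives
$$\mathbb P(x_{t+1}=j\mid x_1,\dots,x_t)=\frac{m_j(t)\,\pi_{x_tj}}{\sum_k m_k(t)\,\pi_{x_tk}},\qquad m_j(t)=\frac1{Z(t)}\sum_{s\le t}w(t+1-s)\mathbf 1(x_s=j).\tag{1}$$
The original CCMC is the case $w\equiv1$.

Our collapse bounds hold for a larger class of generators.

**Definition 2.1.** A *$\kappa$-sampler* sets $x_{t+1}=x_s$, choosing $s\le t$ with probability proportional to $w(t+1-s)\,a_t(s)$. Here $a_t(s)\in[1,\kappa]$ is an arbitrary function of $s$ and $x_1,\dots,x_t$.

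Model (1) is a $\kappa(P)$-sampler. The definition also covers rotary or absolute encodings, repetition penalties, and scores computed by a deep network, provided the scores have range at most $\log\kappa$.

## 3 Lower Bounds: Short Attention Forces Collapse

Let $\tau_n=\min\{t:x_t=x_{t+1}=\dots=x_n\}$ be the start of the final run of identical tokens.

**Theorem 3.1 (Collapse time).** *For every profile, every $\kappa$-sampler and every prompt of length $L\le n$,*
$$\mathbb E\,\tau_n\le L\,e^{4\kappa D(n)}.$$
*If $D(n)=o(\log n)$, the trajectory is almost surely eventually constant.*

The proof is in Appendix A.1. It finds a position that no later token looks past, and such a position is copied forever.

The second bound controls how often attention is divided between different tokens. It does not depend on the prompt, and its exponent vanishes as the contrast tends to $1$.

**Theorem 3.2 (Total diversity).** *For every profile, $\kappa$-sampler, prompt of length $L\le n$ and token $j$,*
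$$\sum_{t=L}^{n-1}\mathbb E\big[m_j(t)(1-m_j(t))\big]\le 9\kappa^2D(n)^2\,e^{2(\kappa-1)D(n)}.$$

The proof is in Appendix A.2. It tracks the total future attention owed to past copies of $j$. This quantity lies in $[0,D(n)]$, and an exponential of it gains in expectation whenever attention is divided.

## 4 A Matching Construction: Cyclic Layers

**Definition 4.1.** For $\Lambda\ge1$, a layer is *$\Lambda$-cyclic* if $\pi_{i,i+k}\ge\Lambda\,\pi_{i,i+k+1}$ for all $i\in[K]$ and $1\le k<K$, with indices taken modulo $K$.

After token $i$, such a layer prefers $i+1$, then $i+2$, and so on, with $i$ itself last. The $\Lambda$-cyclic layers contain a nonempty open set.

Divide the trajectory into blocks of $K$ positions, so that block $b$ ends at position $bK$.

**Theorem 4.2.** *For every $K\ge2$, $c>0$, $a\in(0,1]$ and $\varepsilon\in(0,1/4)$, there is $\Lambda$ with the following property. Let $n\le\infty$, and suppose that*
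$$w(2K)\ge a\,w(1),\qquad D(k)\ge c\log k\quad\text{for all }k\le n.$$
*Run a $\Lambda$-cyclic layer from the prompt $(1,\dots,K)$. Call block $b$ good if it contains every token and*
$$m_j(t)\ge \frac{a}{128K}\qquad\text{for all }j\text{ and all }bK\le t\le(b+1)K.$$
*With probability at least $1-\varepsilon$, for all $b\le n/K$ simultaneously, at least $(1-\varepsilon)b$ of the first $b$ blocks are good.*

In particular, every token has frequency at least $(1-\varepsilon)/K$ at the end of each of these blocks.

The proof is in Appendix B. The cyclic order lets each token's occurrences be compared with oriented long-range percolation, whatever the other tokens do. The difficulty is that $w$ may be very irregular and $Z(t)$ may diverge, so there is no fixed percolation model and no preferred sequence of scales. We induct on the *rate* at which a token is reintroduced from the distant past, and we close the induction by time reversal.

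## 5 Learning from a Single Trajectory

The learner knows $w$ and observes $x_1,\dots,x_n$. For a layer of contrast $\kappa$, define
$$N_{\rm eff}(n)=\kappa^4D(n)^2e^{2(\kappa-1)D(n)}.$$

**Theorem 5.1 (Lower bound).** *Fix a profile, a prompt, a layer $\Theta$ and $0<\delta\le1/(5\sqrt{N_{\rm eff}(n)})$. There is a layer $\Theta'$ with $\|\Theta-\Theta'\|_F^2=(K-1)\delta^2$ such that every estimator, under at least one of the two layers, has squared error at least $(K-1)\delta^2/4$ with probability at least $1/4$.*

**Theorem 5.2 (Upper bound).** *In the setting of Theorem 4.2 with $n$ finite, there are $A$ and $n_0$, depending only on $K$, $a$ and an upper bound on $\kappa(P)$, with the following property. If $n\ge n_0$, then with probability at least $1-\varepsilon-2K^2/n^2$ the maximum likelihood estimator exists, is unique, and satisfies*
$$\|\hat\Theta_n-\Theta\|_F^2\le A\,\frac{\log n}{n}.$$

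Both proofs are in Appendix C.

## 6 The Role of the Positional Bias

**Theorem 6.1 (Sharp threshold).** *For every profile and every $K\ge2$, the following are equivalent.*

1. *$\liminf_n D(n)/\log n>0$.*
2. *For every $\varepsilon>0$, some layer and prompt give all tokens lower asymptotic frequency at least $(1-\varepsilon)/K$, with probability at least $1-\varepsilon$.*
3. *For some $\kappa$, some $\kappa$-sampler and prompt satisfy $\limsup_n\max_j\frac1n|\{t\le n:x_t=j\}|<1$ with positive probability.*
4. *There are a prompt, a nonempty open set $U$ of layers, $\gamma>0$ and estimators $\hat\Theta_n$ such that, for all large $n$,*
$$\inf_{\Theta\in U}\mathbb P_\Theta\big(\|\hat\Theta_n-\Theta\|_F^2\le n^{-\gamma}\big)\ge0.9.$$

*When these hold, (4) holds with $A\log n/n$ in place of $n^{-\gamma}$.*

**Proof.** Assume (1). Since $D\ge1$, there is $c>0$ with $D(k)\ge c\log k$ for all $k$. Since $D$ is unbounded, $w(2K)>0$. Theorem 4.2 gives (2), which implies (3). Theorem 5.2 with $\varepsilon=1/20$, applied on a bounded open set of cyclic layers, gives (4).

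Now assume that (1) fails. Choose $n_k\ge2^k$ with $D(n_k)=o(\log n_k)$. Theorem 3.1, Markov's inequality and Borel–Cantelli show that almost surely $\tau_{n_k}\le\sqrt{n_k}$ for all large $k$. So (3) fails, and hence so does (2).

Finally, fix $\Theta\in U$. We have $N_{\rm eff}(n_k)=n_k^{o(1)}$, so Theorem 5.1 applies with $\delta=n_k^{-o(1)}$ small enough that $\Theta'\in U$. This contradicts (4). ∎

The table lists some consequences. "Eventually constant" holds almost surely for every layer.

| Profile $w(d)$ | $D(n)$ | Outcome |
|---|---|---|
| ALiBi or sliding window | bounded | eventually constant |
| $d^{-\alpha}$, $\alpha>2$ | bounded | eventually constant |
| $1/(d^2\log(d+1))$ | $\Theta(\log\log n)$ | eventually constant |
| $d^{-2}$ | $\sim(6/\pi^2)\log n$ | collapse is avoidable |
| $d^{-\alpha}$, $0\le\alpha<2$ | polynomial | collapse is avoidable |

At the critical decay, the contrast matters. For $w(d)=d^{-2}$ we have $N_{\rm eff}(n)=n^{12(\kappa-1)/\pi^2+o(1)}$. The IID rate is therefore impossible when $\kappa<1+\pi^2/12$, while it is attained by sufficiently strong cyclic layers.

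**Corollary 6.2 (Finite windows).** *Let $w(d)=e^{-d/h}$ or $w(d)=\mathbf 1(d\le h)$, for an integer $h\ge2K$. Every layer collapses to one token by expected time $Le^{8\kappa h}$, and $N_{\rm eff}(n)\le e^{O(\kappa h)}$ for all $n$. Conversely, for each $\varepsilon\in(0,1/4)$, a layer independent of $h$ satisfies the conclusion of Theorem 4.2 up to time $e^h$. For large $h$, it is learned with squared error $O(he^{-h})$ with probability at least $1-2\varepsilon$.*

**Proof.** We have $\min(k,h)/6\le D(k)\le2h$. Apply Theorem 3.1 and monotone convergence. Then apply Theorems 4.2 and 5.2 with $c=1/6$, $a=1/e$ and $n=\lfloor e^h\rfloor$. ∎

**Recurrence is not enough.** If $\sum_dw(d)=\infty$, every prompt token recurs almost surely. Indeed, its position is copied with conditional probability at least $w(t)/(\kappa Z(t))$, and these probabilities have infinite sum. Now take
$$w(d)=\sum_k\frac{\mathbf 1(d\le L_k)}{L_k},\qquad L_1=2,\quad L_{k+1}=\lceil e^{L_k^2}\rceil.$$
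This profile is not summable, yet $D(n)=O(\sqrt{\log n})$ along $n=\lfloor\sqrt{L_k}\rfloor$. So all prompt tokens recur, while (2)–(4) fail.

## 7 Related Work

**Long generations from attention.** The model and the questions come from Ildiz et al. (2024). For $w\equiv1$, the process is a vertex-reinforced random walk (Pemantle, 1992). Blumer et al. (2026) prove convergence at high temperature for transformers with global and fixed-window layers, and give a nonconvergent example. Their output softmax keeps every token's probability bounded below, so the collapse studied here cannot occur.

**Positional biases.** ALiBi (Press et al., 2022) and KERPLE (Chi et al., 2022) use exponential and power-law profiles. Qin et al. (2024) propose summability of $w$ as a condition for length extrapolation. Their two new profiles, $d^{-2}$ and $e^{-\log^2d}$, lie on opposite sides of our threshold.

**Copying processes.** Anderson et al. (2014) model repeat consumption by copying with recency and quality weights. The closest collapse result we know is by Chierichetti et al. (2020). They prove eventual constancy for content-free copying, our case $\kappa=1$, with power-law exponent $\alpha>2$. Hammond and Sheffield (2013) find a coalescence threshold for content-free copying at $\alpha=3/2$. This is also where Theorem 3.2 with $\kappa=1$ becomes sublinear in $n$. The quantity used to prove that theorem is a reproductive value in the sense of population genetics, and the exponential test function follows Kimura (1962).

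**Long-range percolation.** The critical role of inverse-square decay in one dimension is classical (Newman and Schulman, 1986; Aizenman and Newman, 1986). Marchetti et al. (2010) treat the oriented inverse-square model, and Duminil-Copin et al. (2020) give short renormalization proofs. We borrow from this literature the use of cut points (Schulman, 1983) and the bridging of gaps from dense regions. Self-duality and ghost fields are also standard tools. Those results concern a fixed power-law kernel. Theorem 4.2 needs a finite-horizon estimate that is uniform over irregular kernels, which we prove in Appendix B.1.

## 8 Discussion

For the CCMC, a logarithmic mean attention distance is necessary and sufficient for extending the IID rate of Ildiz et al. to a single trajectory of some open set of layers. Below that threshold, no bounded modification of the scores prevents collapse. Above it, one layer does.

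The results have three limitations:

- They concern samplers that copy from the context, as in the source model.
- The contrast in Theorem 4.2 is very large and has not been optimized.
- Cyclic layers avoid collapse of the token *distribution*, but their output is close to periodic.

It would be interesting to find the critical contrast at inverse-square decay, and to treat non-monotone profiles such as dilated attention.

## A Proofs of the Theorems in Section 3

### A.1 Proof of Theorem 3.1

**Coupling.** Set $p(1)=1$, and for $d\ge2$ set
$$p(d)=\frac{\kappa w(d)}{\kappa w(d)+Z(d-1)}.$$
Take independent uniform variables $U_{s,t}$ for $s<t$. Call the edge $(s,t)$ *open* if $U_{s,t}\le p(t-s)$.

To generate $x_t$, scan $s=1,\dots,t-1$. Accept the first $s$ for which $U_{s,t}$ is at most the sampler's conditional probability of choosing $s$, given that it chose no earlier position. That probability is at most $p(t-s)$. Hence every generated token is copied along an open edge.

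Call $t$ a *cut* if no open edge $(s,s')$ has $s<t<s'$. If $t\ge L$ is a cut, then by induction every later token equals $x_t$.

Position $1$ is a cut. The cuts up to $t$ depend only on edges starting before $t$. Given that $t$ is a cut, later cuts depend only on edges starting at or after $t$. So the cuts form a renewal process. Moreover,
$$\mathbb P(t\text{ is a cut})=\prod_{d\ge2}(1-p(d))^{\min(d,t)-1}\ge\exp\Big(-\kappa\sum_{d\ge2}(\min(d,t)-1)\frac{w(d)}{Z(d-1)}\Big).\tag{2}$$

**Finite horizon.** Close all edges longer than $n$. This does not affect $x_1,\dots,x_n$. Write $D=D(n)$ and $k_0=\lceil2D\rceil$.

For $2\le d\le k_0$, monotonicity gives $(d-1)w(d)\le Z(d-1)$, and there are at most $2D$ such $d$. For $k_0<d\le n$, Markov's inequality gives $Z(d-1)\ge Z(n)/2$. Therefore
$$\sum_{d=2}^n\frac{(d-1)w(d)}{Z(d-1)}\le4D.$$

Every position is thus a cut with probability at least $e^{-4\kappa D}$. By the elementary renewal theorem, the mean spacing between cuts is at most $e^{4\kappa D}$. The $L$-th cut lies at or after position $L$, so it bounds $\tau_n$. Its mean is at most $Le^{4\kappa D}$.

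**Infinite horizon.** Keep all edges, and assume $D(n)=o(\log n)$. Markov's inequality gives
$$1-\frac{Z(2^k)}{Z(2^{k+1})}\le2^{-k}D(2^{k+1}).$$
The right side is summable, so $Z(\infty)<\infty$. Splitting the distances $d>t$ dyadically,
$$\sum_d\min(d,t)\,w(d)\le Z(\infty)\Big(D(t)+\sum_{i\ge0}2^{-i}D(2^{i+1}t)\Big)=o(\log t).$$

Since $Z(d-1)\ge w(1)$, inequality (2) shows that $t$ is a cut with probability at least $t^{-o(1)}$. The expected number of cuts is infinite, so the renewal process is recurrent. Almost surely there is a cut after $L$. ∎

### A.2 Proof of Theorem 3.2

Write $D=D(n)$, and define
$$Q(k)=\frac1{Z(n)}\sum_{d=k}^nw(d),\qquad Y_t=\sum_{s\le t}\mathbf 1(x_s=j)\,Q(t+1-s).$$
Then $0\le Y_t\le\sum_{k\le n}Q(k)=D$.

Fix $L\le t<n$, and write $m=m_j(t)$ and $\xi=\mathbf 1(x_{t+1}=j)$. Since $Q(1)=1$,
$$Y_{t+1}-Y_t=\xi-\frac{Z(t)}{Z(n)}\,m\ge\xi-m.$$
Given the past, $\xi=1$ has probability at least $m/z$, where $z=m+\kappa(1-m)\le\kappa$.

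Let $\theta=2(\kappa-1)+1/D$. The conditional mean of $e^{\theta(\xi-m)}$ increases with the probability that $\xi=1$, so we may bound it below by taking that probability to be $m/z$. For $u\ge0$ we have
$$e^u\ge1+u+\frac{u^2}2,\qquad e^{-u}\ge1-u+\frac{u^2}{2+u}.$$
These give
$$\mathbb E\big[e^{\theta(\xi-m)}\mid\text{past}\big]\ge1+\frac{\theta m(1-m)}{z}\Big[\frac{\theta(1-m)}2+\frac{\kappa\theta m}{2+\theta m}-(\kappa-1)\Big].$$

The bracket is concave in $m$. It equals $1/(2D)$ at $m=0$ and $1/((2+\theta)D)$ at $m=1$. Since $2+\theta\le3\kappa$, it is at least $1/(3\kappa D)$ on $[0,1]$. Using $e^{\theta Y_t}\ge1$,
$$\mathbb Ee^{\theta Y_{t+1}}-\mathbb Ee^{\theta Y_t}\ge\frac{\theta}{3\kappa^2D}\,\mathbb E[m(1-m)].$$

Sum over $t$ and use $1/\theta\le D$. The sum in the theorem is at most
$$3\kappa^2D^2e^{\theta D}=3e\,\kappa^2D^2e^{2(\kappa-1)D},$$
and $3e<9$. ∎

## B Proof of Theorem 4.2

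### B.1 A Finite-Horizon Gap Estimate

Let $\nu:\{1,2,\dots\}\to[0,\infty)$ be nonincreasing and summable. Define
$$T(k)=\sum_{d\ge k}\nu(d),\qquad G(k)=\sum_{i\le k}T(i)=\sum_d\nu(d)\min(d,k).$$

An adapted $\{0,1\}$-valued process $(\eta_k)_{k\ge1}$ is *fed at rate $f$* if
$$\mathbb P(\eta_k=0\mid\mathcal F_{k-1})\le\exp\Big(-f(k)-\sum_{1\le i<k}\nu(k-i)\eta_i\Big).$$
It is *sparse up to $g$* if $\sum_{i\le k}\eta_i\le k/32$ for all $k\le g$.

**Proposition B.1.** *Let $C\ge2^{22}$, and suppose $G(k)\ge C\log(2k)$ for all $k\le n$. A process fed at rate $T/64$ on $[n]$ is sparse up to $n$ with probability at most $(2n)^{-C/2^{13}}$.*

We first record two tools.

**Records.** Let $H_t=\sum_{i\le t}(\eta_i-1/32)$. Call $t\ge0$ a *record* if $H_t>H_u$ for all $0\le u<t$. Records have three properties:

- A record $t\ge1$ has $\eta_t=1$.
- If $t$ is a record and $(t,t+g]$ contains none, then $(\eta_{t+k})_{k\ge1}$ is sparse up to $g$.
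- At a record $t$, every final segment of $\eta_1,\dots,\eta_t$ has density at least $1/32$.

Since $\nu$ is nonincreasing, the last property and summation by parts give
$$\sum_{i\le t}\nu(t+k-i)\eta_i\ge\frac{T(k)-T(k+t)}{32}\qquad(k\ge1).\tag{3}$$

**Percolation and duality.** On $[N]$, open each edge $(i,k)$ with $i<k$ with probability $1-e^{-\nu(k-i)}$. Make each site a *source* with probability $1-e^{-x}$, and a *sink* with probability $1-e^{-y}$. All these choices are independent.

A site is *reached* if an increasing open path, possibly of length zero, leads to it from a source. Let $\Phi_N(x,y)$ be the probability that no sink is reached. Averaging over the sinks, and then reflecting $[N]$, gives
$$\Phi_N(x,y)=\mathbb E\,e^{-y\,\#\{\text{reached sites}\}}=\Phi_N(y,x).\tag{4}$$

The indicators of reached sites are fed at rate $x$, with equality. Suppose $\eta$ is fed at a rate at least $x$ on an interval $I$ of length $N$. Coupling site by site, $\eta$ dominates those indicators on $I$. Hence
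$$\mathbb E\big[e^{-y\sum_{k\in I}\eta_k}\mid\text{past before }I\big]\le\Phi_N(x,y).\tag{5}$$

**Proof of Proposition B.1.** Put $M=2^{14}$. A *level* is an integer power of $8$ that is at least $1/n$. For a level $x$, define
$$\ell(x)=|\{k:T(k)>Mx\}|,\qquad\beta(x)=\begin{cases}0,&x\ge8,\\ x\ell(x)+2+\beta(8x)/4,&x\le1.\end{cases}$$
We will show that every level $x$ satisfies
$$\Phi_N(x,8x)\le\exp\big(\beta(x)-xN/2\big)\quad\text{for all }N\ge0.\tag{$A_x$}$$

For a level $s$, define a function $r_s$ as follows. If $k\le\ell(s)$, let $r_s(k)$ be the largest power of $8$ not exceeding $T(k)/64$. If $k>\ell(s)$, let $r_s(k)=s$. Then $r_s$ is nonincreasing, and
$$r_s(k)\ge\max\{s,T(k)/M\}\ \text{ for all }k,\qquad r_s(k)>T(k)/512\ \text{ for }k\le\ell(s).\tag{6}$$

**Step 1: from $(A_x)$ to gaps.** Suppose $(A_x)$ holds for all levels $x\ge s$. We claim that, for every $g\ge1$, a process fed at rate $r_s$ on $[g]$ satisfies
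$$\mathbb P(\text{sparse up to }g)\le e^{-R/8},\qquad R=\sum_{k\le g}r_s(k).\tag{7}$$

Write $r=r_s$ and $r_*=r(g)$. By summation by parts, sparseness implies $\sum_{k\le g}r(k)\eta_k\le R/32$. Apply (5) successively on the intervals where $r$ is constant. This gives
$$\mathbb P(\text{sparse up to }g)\le e^{R/4}\,\mathbb Ee^{-8\sum_{k\le g}r(k)\eta_k}\le\exp\Big(-\frac R4+\sum_{x\ge r_*}\beta(x)\Big),$$
where sums over $x$ run over levels. The recursion for $\beta$ gives
$$\sum_{x\ge r_*}\beta(x)\le\frac43\sum_{r_*\le x\le1}\big(x\ell(x)+2\big).$$

An index $k$ contributes to $\sum_{x\ge r_*}x\ell(x)$ only if $T(k)>Mr_*$. By (6), such a $k$ satisfies $k<g$ and $k\le\ell(s)$. Its contribution is at most $\frac87T(k)/M\le r(k)/28$. Thus $\sum_{x\ge r_*}x\ell(x)\le R/28$.

If $r_*\le1$, there are at most $2\log(2/r_*)$ levels in $[r_*,1]$, and $1/r_*$ is an integer at most $n$. Also $R\ge T(1)/M\ge1$. By the hypothesis and (6),
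$$C\log(2/r_*)\le G(1/r_*)\le G(g)+T(g)/r_*\le MR+M\le2MR.$$
So there are at most $4MR/C\le R/64$ such levels. Altogether,
$$\sum_{x\ge r_*}\beta(x)\le\frac43\Big(\frac R{28}+\frac R{32}\Big)\le\frac R8,$$
which proves (7).

**Step 2: from gaps to $(A_x)$.** We use downward induction on $x$. For $x\ge8$, the event defining $\Phi_N$ requires that no site be both a source and a sink. Hence $\Phi_N(x,8x)\le(2e^{-x})^N\le e^{-xN/2}$.

Now let $x\le1$ and $s=8x$, and assume the claim for all levels at least $s$. Let $\eta$ indicate the reached sites on $\{1,2,\dots\}$ when the source rate is $s$. By the duality (4),
$$\Phi_N(x,8x)=\Phi_N(s,x)=\mathbb E\,e^{-x\sum_{k\le N}\eta_k}.$$
This exchange lets us work with the larger source rate $s$, for which (7) is available.

Write $\ell=\ell(x)$, and let $t_0<t_1<\cdots$ be the records that are at least $\ell$. At such a record $t$, we have $T(k+t)\le Mx=Ms/8$. For $k\le\ell(s)$, the right side of (3) is therefore at least $T(k)/64$. For all $k$, the sources supply rate $s$. So the process after $t$ is fed at rate $r_s$.

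Let $\Delta=t_{i+1}-t_i$. By (6), $R\ge\max\{sg,G(g)/M\}$. Hence (7) gives
$$e^{xg/2}\,\mathbb P(\Delta>g\mid\mathcal F_{t_i})\le e^{-R/16}\le e^{-sg/32}e^{-G(g)/(32M)}\le e^{-sg/32}\big(2\min(g,n)\big)^{-8}.$$
The sum of the right side over $g\ge1$ is at most
$$\sum_{g\ge1}(2g)^{-8}+\frac{32}s(2n)^{-8}\le1,$$
since $s\ge1/n$. It follows that
$$\mathbb E\big[e^{x\Delta/2}\mid\mathcal F_{t_i}\big]\le e^{x/2}+(e^{x/2}-1)\le e^x.$$

Thus $\exp(x(t_i-t_0)/2-xi)$ is a supermartingale in $i$. Let $J=|\{i\ge1:t_i\le N\}|$, so that $J\le\sum_{k\le N}\eta_k$. The index $J+1$ is a bounded stopping time, and $t_{J+1}\ge N+1$. Optional stopping gives
$$\Phi_N(x,8x)\le\mathbb Ee^{-xJ}\le e^{x/2-xN/2}\,\mathbb Ee^{xt_0/2}.\tag{8}$$

It remains to bound $t_0$. If $t_0>\ell+g$ for an integer $g\ge0$, then $H_{\ell+g}\le H_u$ for some $u<\ell$. This implies $\sum_{\ell<k\le\ell+g}\eta_k\le(\ell+g)/32$. By (5) and $(A_s)$,
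$$\mathbb P(t_0>\ell+g)\le e^{s(\ell+g)/4}\,\Phi_g(s,8s)\le\exp\big(\beta(s)+s(\ell-g)/4\big).$$
So $t_0$ is stochastically at most $2\ell+4\beta(s)/s+1$ plus an exponential variable of rate $s/4=2x$. Consequently,
$$\mathbb Ee^{xt_0/2}\le\frac43\exp\big(x\ell+\beta(s)/4+x/2\big).$$
Substitute this into (8). Since $x+\log(4/3)\le2$, we obtain $(A_x)$.

**Step 3: conclusion.** Let $s$ be the level in $[1/n,8/n)$, and let $g=\min\{n,\ell(s)\}$. We have $g\ge1$, because $T(1)\ge C\log2>8M$.

On $[g]$ we have $r_s\le T/64$, so (7) applies. Since $G(n)\le G(g)+Msn$, (6) gives
$$R\ge\frac{G(g)}{512}\ge\frac{C\log(2n)-8M}{512}\ge\frac{C\log(2n)}{1024}.$$
A process that is sparse up to $n$ is sparse up to $g$. This proves the proposition. ∎

### B.2 From Cyclic Layers to the Gap Estimate

Fix a token $j$, and let $\eta_b$ indicate that $j$ occurs in block $b$. Then $\eta_1=1$. Put $v(d)=w(2Kd)$.

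Let $(b-1)K\le t\le bK$. An occurrence of $j$ in block $i<b$ is at distance at most $(b-i+1)K\le2K(b-i)$ from position $t+1$. Hence
$$m_j(t)\ge\mu_b:=\frac1{Z(bK)}\sum_{i<b}v(b-i)\eta_i.\tag{9}$$
In particular $\mu_b\le1$.

**Lemma B.2.** *For a $\Lambda$-cyclic layer and $b\ge2$,*
$$\mathbb P(\eta_b=0\mid\text{earlier blocks})\le e^{-\lambda\mu_b},\qquad\lambda=\log(1+\Lambda).$$

**Proof.** If the current token is $i$, write $j\equiv i+\rho$ with $\rho\in[K]$. Write the next token as $i+k$ with $k\in[K]$. Call the step an *advance* if $k<\rho$, a *hit* if $k=\rho$, and a *miss* if $k>\rho$.

An advance strictly decreases $\rho$, so a hit or a miss occurs within the $K$ steps of the block. At each step, a hit has weight $m_j(t)\pi_{ij}\ge\mu_b\pi_{ij}$, while all misses together have weight at most $\pi_{ij}/\Lambda$.

The first step that is not an advance is therefore a miss with probability at most $1/(1+\Lambda\mu_b)$. By Bernoulli's inequality, this is at most $(1+\Lambda)^{-\mu_b}$. ∎

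**The gap after a record.** Let $t\ge1$ be a record of $\eta$, and define
$$\nu(d)=\frac{\lambda\,v(d)\,\mathbf 1(d\le t)}{Z(2Kt)}.$$
For this kernel, $T(k+t)=0$ for all $k\ge1$. Also, $Z(bK)\le Z(2Kt)$ for $b\le2t$. By Lemma B.2 and (3), the process $(\eta_{t+k})_{k\le t}$ is fed at rate $T/32$.

We now check the hypothesis on $G$. Let $k\le\min(t,n/K)$. Group the distances $u\ge2K$ into the intervals $[2Kd,2K(d+1))$, and use $w(1)\le v(1)/a$. This gives
$$\sum_{u\le2Kt}w(u)\min(u,2Kk)\le2K^2w(1)+8K^2\sum_{d\le t}v(d)\min(d,k)\le\frac{10K^2}a\sum_{d\le t}v(d)\min(d,k).$$

The left side, divided by $Z(2Kt)$, is a weighted average of $D(2Kk)$ and $2Kk$. It is therefore at least $D(Kk)\ge c\log(2k)$. Thus
$$G(k)\ge C\log(2k),\qquad C=\frac{\lambda ac}{10K^2}.$$

Choose $\Lambda$ so large that $C\ge2^{22}$ and that $p=C/2^{13}$ satisfies $\sum_{g\ge1}(2g)^{-p}\le(\varepsilon/K)^2$. Proposition B.1 then yields
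$$\mathbb P\big(\text{no record in }(t,t+g]\mid\text{blocks up to }t\big)\le(2g)^{-p}\qquad\text{for }1\le g\le\min(t,n/K).\tag{10}$$

**Most blocks are records.** Let $1=t_1<t_2<\cdots$ be the positive records. For $i\le n/K$, put
$$\xi_i=\min(t_{i+1}-t_i-1,\ i),$$
with $\xi_i=0$ if $t_i=\infty$.

Since $t_i\ge i$, (10) shows that $\xi_i\ge g$ has conditional probability at most $(2g)^{-p}$ for every $g\ge1$. The $\xi_i$ are thus dominated by IID nonnegative variables with mean at most $(\varepsilon/K)^2$. The running averages of IID variables form a reverse martingale. By its maximal inequality, with probability at least $1-\varepsilon/K$,
$$\xi_1+\dots+\xi_i\le\varepsilon i/K\qquad\text{for all }i\le n/K.$$

On this event $\xi_i<i$. By induction, each $t_{i+1}$ is finite and $\xi_i=t_{i+1}-t_i-1$. If $b\le n/K$ and $[b]$ contains $i$ records, then it contains at most $\xi_1+\dots+\xi_i\le\varepsilon b/K$ non-records.

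Take a union bound over $j$. With probability at least $1-\varepsilon$, for all $b\le n/K$, at least $(1-\varepsilon)b$ of the first $b$ blocks are records for every token.

**Such blocks are good.** A block $b$ that is a record for every token contains every token. Grouping distances as before gives
$$Z((b+1)K)\le Z(2Kb)\le\frac{4K}a\sum_{d\le b}v(d).$$
By the record property and summation by parts,
$$\mu_{b+1}\ge\frac{\sum_{d\le b}v(d)}{32\,Z((b+1)K)}\ge\frac a{128K}.$$
By (9), block $b$ is good. ∎

## C Proofs of the Theorems in Section 5

### C.1 Proof of Theorem 5.1

Obtain $\Theta'$ by multiplying $\pi_{i1}$ by $e^\delta$ for every $i$ and renormalizing. Then $\|\Theta-\Theta'\|_F^2=(K-1)\delta^2$.

Fix a history, and write $m=m_1(t)$. For $0\le u\le\delta$, let $q_u$ be the probability of generating token $1$ when its weight is multiplied by $e^u$. The corresponding layer has contrast at most $\kappa e^\delta$, and $\delta\le1/5$. Hence
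$$q_u(1-q_u)\le\kappa^2e^{2\delta}m(1-m)\le2\kappa^2m(1-m).$$

The second derivative of the log-normalizer in $u$ is $q_u(1-q_u)$. By Taylor's theorem, the one-step Kullback–Leibler divergence from $\Theta$ to $\Theta'$ is at most $\delta^2\kappa^2m(1-m)$.

By the chain rule and Theorem 3.2, the divergence between the laws of $x_1,\dots,x_n$ is at most $9\delta^2N_{\rm eff}(n)\le9/25$. Pinsker's inequality bounds their total variation distance by $1/2$.

An estimate cannot be at distance less than $\|\Theta-\Theta'\|_F/2$ from both layers. So the two error probabilities sum to at least $1/2$, and one of them is at least $1/4$. ∎

### C.2 Proof of Theorem 5.2

The negative log-likelihood is convex and separates over the rows of $\Theta$. Its Hessian for row $i$ is
$$\sum_{t<n:\ x_t=i}\big(\operatorname{diag}(q_t)-q_tq_t^\top\big),$$
where $q_t$ is the next-token law at the candidate parameter, and the sum runs over $t\ge K$.

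**Curvature.** Work on the event of Theorem 4.2, and put $B=\lfloor n/K\rfloor-1$. At least $B/2-1$ indices $b<B$ have blocks $b$ and $b+1$ both good. For every $i$, each such pair supplies a time $t<n$ in block $b+1$ with $x_t=i$ and $m_j(t)\ge a/(128K)$ for all $j$.

Within Frobenius distance $1$ of $\Theta$, the contrast is at most $e^2\kappa(P)$. At these times, every entry of $q_t$ is therefore at least
$$q_*=\frac a{128Ke^2\kappa(P)}.$$
For a vector $u$ with coordinate sum zero, the variance of $u$ under $q_t$ is at least $q_*\|u\|^2$. So the negative log-likelihood is $\sigma$-strongly convex on this unit ball of row-centered matrices, with $\sigma=q_*(B/2-1)$.

**Gradient.** Each of the $K^2$ coordinates of the gradient at $\Theta$ is a martingale with increments bounded by $1$. By Azuma's inequality, the gradient has norm at most $\Gamma=2K\sqrt{n\log n}$, except with probability $2K^2/n^2$.

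For $n\ge n_0$ we have $2\Gamma/\sigma<1$. Convexity then gives a unique global minimizer within distance $2\Gamma/\sigma$ of $\Theta$. Since $\sigma$ is of order $n$, its squared error is at most $A\log n/n$. ∎
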